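# The Price of the Cut: when partitioning compresses sparse graphs optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a sparse graph be compressed to its entropy by cutting it into small subgraphs? The Partition and Code (PnC) framework of Bouritsas et al. stores the subgraphs with a dictionary and the edges between them with a null model. We study the leading $n\log n$ term of its code length on bounded-degree graphs, allowing the best partition, the best dictionary and any constant block size. With the original cut code, PnC attains the entropy of some source with a given local limit if and only if deleting the bridges of the limit leaves a hyperfinite graph. A learned model for the edges between pairs of blocks can do much better, but on one-ended limits it is optimal only when its leading term vanishes. Finally, we construct a local limit for which every source has entropy $o(n\log n)$, while every such model needs $\Omega(n\log n)$ bits. The example also shows that the cost of a graph sequence cannot always be attained by contracting bounded connected sets.

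## 1 Introduction

Compressors for text and images often split the data into short blocks, and longer blocks bring them closer to the entropy. PnC [1] carries this idea over to unlabelled graphs. It splits a graph into small subgraphs, codes these with a learned dictionary, and codes the remaining edges, the *cut*, with an uninformative model.

The analysis in [1] proves gains of order $n^2$ and $n$ over other encodings. Its condition for the quadratic gain fails on large graphs of bounded degree. On such graphs the natural scale is $n\log n$, and at this scale the dictionary plays no role. This raises three questions.

*Q1. Do larger blocks reach the entropy?* In a sparse graph the boundary of a block can remain proportional to its size, so the argument for strings does not apply.

*Q2. Would a learned cut model help?* All the edges between two blocks can share one pointer. A large cut may therefore be cheap, provided it involves few pairs of blocks.

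*Q3. Is low entropy always witnessed by a partition?* Suppose the local structure of a graph forces its entropy to be $o(n\log n)$. One might hope that some partition exposes this.

**Detours.** Our arguments rest on a distinction between two kinds of connection. A connection between two blocks that lies on no short cycle can be rewired without changing the local structure, so it may need a pointer of $\log n$ bits. A connection with a short detour can be described in $O(1)$ bits, yet PnC still pays for the pointer. The task is to decide when partitions can avoid connections of the second kind.

**Theoretical results.** Theorem 1 answers Q1 with an exact criterion and gives the optimal rate when the criterion holds. Theorem 2 shows that on one-ended limits, learned pairwise cut models are never optimal at a positive rate. Theorem 3 shows that they nevertheless help, and answers Q3 in the negative. It starts from graphs on which they use $o(n\log n)$ bits and adds edges that are determined by paths of length four. The entropy rate stays zero, but every partition now costs $\Omega(n\log n)$ bits.

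## 2 Related work

**Compression of unlabelled graphs.** Shuffle coding [2] recovers the bits spent on a vertex ordering, given a model for labelled graphs. Spanning forests can be used for a similar purpose [3]. Recovering the ordering of the blocks does not change the rates studied here (Section 4).

**Entropy of local limits.** Bordenave and Caputo [4] count graphs with prescribed neighbourhood statistics, and Delgosha and Anantharam [5] compress them universally. Their entropy is a linear-order term and is finite only for limits that are trees. For limits with cycles, the closest work is the *sofic dimension* of Dykema, Kerr and Pichot [6]. It counts finite models at the scale $n\log n$, is bounded by cost, and satisfies a free product formula. The count in Theorem 1a is a graph form of that formula, which we prove directly by rewiring as in [4]. These works do not ask which rates are attainable by partitioning. Our contribution is the criterion in Theorem 1, together with Theorems 2 and 3.

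**Cost.** The cost of a graph sequence [7, 8] is the least edge density that can be reached while distorting distances by a bounded factor. Our Lemma 2 is a counting version of Gaboriau's argument that a graphing with cycles does not attain its cost [7]. The use of commuting generators to obtain cost one comes from [7, 9]. Frączyk, Mellick and Wilkens [10] obtain cost one in higher rank from Voronoi cells that share unbounded walls. Theorem 3 shows that cells with large common borders are not available in every example of cost one. Its proof is a finite count in the spirit of Adams's boundary arguments [11].

## 3 Preliminaries

Logarithms are in base 2.

**Graphs.** Graphs are simple and have maximum degree at most a constant $\Delta$. Vertices and edges may carry attributes from a fixed finite set, and an edge attribute may include a direction. Graphs are coded up to isomorphism. The $r$-ball of a vertex is the rooted subgraph induced on the vertices within distance $r$. Constants in $O(\cdot)$ may depend on all fixed parameters, including the block size, but not on $n$.

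**Local limits.** Finite graphs converge to a law $\mu$ on connected rooted graphs if, for every $r$, the $r$-ball of a uniform vertex converges in law to the $r$-ball of the root [12]. Throughout, $\mu$ is such a limit and is almost surely infinite. A statement holds *near $\mu$* if, for some $r$, it holds for all finite graphs whose $r$-ball distribution is sufficiently close to that of $\mu$.

**Information theory.** A *source with limit $\mu$* is a sequence $p=(p_n)$ of distributions on $n$-vertex graphs, with $n$ ranging over an infinite set, whose samples converge to $\mu$ in probability. Its *entropy rate* is
$$h(p)=\limsup_n \frac{\mathbb H(p_n)}{n\log n}.$$
Every graph has a description of $O(n\log n)$ bits. To bound $h(p)$, it therefore suffices to describe the graphs near $\mu$.

**Bridges, ends and hyperfiniteness.** A *bridge* is an edge that lies on no cycle. An infinite connected graph is *one-ended* if deleting finitely many edges always leaves exactly one infinite component. The *density* of an edge set is half the expected number of its edges at the root. Local limits, including limits of graphs with marked edges, are unimodular [13].

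A unimodular law is *hyperfinite* if, for every $\varepsilon>0$, there are $k$ and a jointly unimodular random edge set $S$ of density at most $\varepsilon$ whose deletion leaves components of at most $k$ vertices. We call $\mu$ *hyperfinite between bridges* if the same holds when the bridges are deleted along with $S$.

We use Schramm's theorem [14] in the following form. If a limit $\nu$ is hyperfinite and $\varepsilon>0$, there is $k$ such that every graph near $\nu$ can be broken into components of at most $k$ vertices by deleting at most $\varepsilon n$ edges.

## 4 The leading term of Partition and Code

### 4.1 Partition and dictionary

A *$k$-partition* divides the vertices into $b$ connected blocks of at most $k$ vertices. Connectivity is also imposed by the dictionary and the neural partitioner of [1]. We fix an ordering of each block and call the resulting ordered subgraph its *atom*. There are finitely many atoms, so all blocks can be stored in $O(n)$ bits.

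The *bundle* of two adjacent blocks is the set of edges between them. We write $m_c$ for the number of cut edges and $m_p$ for the number of bundles.

### 4.2 Cut encoding

Let $k_i$ be the block sizes and $m_{ij}$ the numbers of edges between blocks. Apart from $O(n)$ bits for attributes, the cut code of [1] has length
$$\log\Big(1+\sum_{i<j}k_ik_j\Big)+\log\binom{\binom b2+m_c-1}{m_c}+\sum_{i<j}\log\binom{k_ik_j}{m_{ij}}. \tag{1}$$

We also allow much more flexible models. The *type* of a bundle, seen from one of its blocks, consists of the two atoms and the pattern of edges between them. A distribution on cuts, given the list of blocks, is *pairwise* if the probability of a cut depends only on the multiset of types seen from each block. This includes (1), and every model that draws the pairs of blocks independently from laws that depend on their atoms.

**Proposition 1.** *Fix $k$ and consider a $k$-partition.*

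*(a) The length (1) is $m_c\log n+O(n)$.*

*(b) Every pairwise model spends at least $m_p\log n-O(n)$ bits on the cut, and some pairwise model spends at most $m_p\log n+O(n)$.*

### 4.3 Rates

The best rates achievable with the original code and with pairwise models are therefore
$$\rho_{\rm edge}(p)=\lim_{k\to\infty}\limsup_n\frac{\mathbb E[\min m_c]}{n},\qquad \rho_{\rm pair}(p)=\lim_{k\to\infty}\limsup_n\frac{\mathbb E[\min m_p]}{n},$$
where the minima range over all $k$-partitions of the sampled graph. We always have
$$h\le\rho_{\rm pair}\le\rho_{\rm edge}.$$

Recovering the order of the blocks, as in [2], saves at most $b\log n$ bits. Lemma 1 below shows that larger blocks give the same saving, so the rates are unchanged.

## 5 Theoretical analysis: optimality and separation

Let $\beta$ be the density of bridges under $\mu$. Let $\gamma=\mathbb E[1/|C|]$, where $C$ is the component of the root after all bridges are deleted and $1/\infty=0$. Our first theorem determines the limits on which the original code can be optimal.

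**Theorem 1.**

*(1a) If $\mu$ is hyperfinite between bridges, then every source with limit $\mu$ has $\rho_{\rm edge}\le\beta-\gamma$, and some source with limit $\mu$ has*
$$h=\rho_{\rm edge}=\beta-\gamma.$$

*(1b) Otherwise, there is $c>0$ such that every source with limit $\mu$ has*
$$h\le\rho_{\rm edge}-c.$$

We make two remarks.

(a) Case (1a) contains all tree limits, where $\beta-\gamma$ is half the mean degree minus one. It also contains all hyperfinite limits, such as those of planar graphs, where the rate is zero. On these limits PnC is minimax optimal to first order.

(b) Overlapping triangles already lead to case (1b). Consider $n$-vertex line graphs of connected cubic graphs whose girth tends to infinity. They have $2n$ edges, and a small block $B$ spans at most $\frac32(|B|-1)$ of them, so $\rho_{\rm edge}\ge\frac12$. The cubic graph has only $n/3+1$ edges outside a spanning tree, so $h\le\frac13$.

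We turn to learned cut models.

**Theorem 2.** *If $\mu$ is almost surely one-ended, then every source with limit $\mu$ and $\rho_{\rm pair}>0$ has $h<\rho_{\rm pair}$.*

On one-ended limits, pairwise models can thus be optimal only for sources of entropy rate zero. The last theorem shows that they can fail there too. For $\ell\ge4$, let
$$\Gamma=\big\langle\, s,t,x_1,\dots,x_\ell,y_1,\dots,y_\ell \ \big|\ st=ts,\ \ x_is=sx_i,\ \ y_it=ty_i\,\big\rangle .$$
Let $X$ be its Cayley graph for these generators, with edges directed and labelled by generators. Let $X^+$ be obtained from $X$ by adding the *long* edges $g\to gw_i$, labelled by
$$w_i=x_iy_ix_iy_i,\qquad i=1,\dots,\ell.$$
The group $\Gamma$ is a right-angled Artin group, so it is linear and residually finite [15]. Hence $X$ and $X^+$ are limits of finite graphs.

**Theorem 3.**

*(3a) Every source with limit $X$ has $h=\rho_{\rm pair}=0$ and $\rho_{\rm edge}\ge2\ell-1$.*

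*(3b) Every source with limit $X^+$ has $h=0$ and $\rho_{\rm pair}\ge\ell-3$.*

We make three further remarks.

(a) The lower bound in (3b) is uniform in the block size. The low entropy follows from the local structure alone and does not rely on memorising a particular graph.

(b) Erasing the edge labels changes no partition and cannot increase entropy. The separation therefore also holds for sources of plain undirected graphs.

(c) Keeping a spanning tree of each block and one edge of each bundle leaves $n-b+m_p$ edges and distorts distances by a bounded factor. So partitions give upper bounds on cost. By (3a), sequences converging to $X^+$ have cost one. By (3b), the bound that their own partitions give is at least $\ell-2$.

All proofs are in Appendix A.

## 6 Conclusion

Increasing the block size is not enough to bring PnC to the entropy of a sparse source. The original code can be optimal exactly when the limit consists of hyperfinite pieces joined by bridges. Pairwise cut models enlarge this range but remain sensitive to edges that carry no information. The codes that beat them describe an edge by a path through other blocks, which suggests adding this option to practical cut models.

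Our results concern the leading term, bounded degrees and connected blocks. We have not characterised the optimality of pairwise models on limits with many ends, and we do not know whether (3b) survives when a block may consist of distant vertices.

## A Theoretical analysis

### A.1 Preliminaries

We treat the two cut models together. A *link* is either a single cut edge or a whole bundle, according to the model, and $N$ is the number of links. The blocks and links form the *quotient* multigraph. An *$L$-detour* of a link is a walk in the quotient that joins its two blocks using at most $L$ other links.

**Lemma 1 (merging).** *For all $k$ and $a$ there is $k'$ with the following property. Every $k$-partition can be coarsened to a $k'$-partition in which each block has at least $a$ vertices or is a component of the graph. Neither $N$ nor $N-b$ increases.*

*Proof.* Call a block small if it has fewer than $a$ vertices. Merge pairs of adjacent small blocks for as long as possible. All blocks now have at most $k_1=\max(k,2a)$ vertices. Merge each remaining small block that has a neighbour into an adjacent large block. A large block has at most $\Delta k_1$ neighbours, so $k'=k_1(1+\Delta a)$ suffices. Each merger lowers $b$ by one and $N$ by at least one. ∎

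Near $\mu$, at most $n/a$ vertices lie in components with fewer than $a$ vertices. The coarsened partition then has $b\le2n/a$.

**Lemma 2 (detours).** *Fix $k$ and $L\ge1$. There is a prefix code that describes any graph with a $k$-partition having $N$ links, $q$ of which have $L$-detours, in at most*
$$\Big(N-\frac q{3L}\Big)\log n+O(n)\quad\text{bits}.$$

*Proof.* Fix a detour for each of the $q$ links. Say that two of these links conflict if one lies on the detour of the other. Every subgraph of the conflict graph has average degree at most $2L$, so the conflict graph is $(2L+1)$-colourable. Choose a conflict-free set $I$ of at least $q/(3L)$ links.

List the atoms. With each block, list the links joining it to later blocks, together with their edge patterns. This takes $O(n)$ bits. For a link outside $I$, give its other block using $\lceil\log n\rceil$ bits. For a link in $I$, give its detour instead. Each step of the detour is one of at most $k\Delta$ links outside $I$ at the current block, so this takes $O(1)$ bits. The decoder first restores the links outside $I$ and then follows the detours. ∎

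We will twice use the following estimate. If $f_1+\dots+f_J=f=O(n)$ and $J=O(1)$, then
$$\prod_i f_i!\ \ge\ \frac{f!}{J^f}\ \ge\ n^f2^{-O(n)}, \tag{2}$$
because $f!\ge(f/e)^f\ge n^fe^{-n}$.

*Proof of Proposition 1.* (a) We have $n/k\le b\le n$ and $m_c\le\Delta n/2$. The first and last terms of (1) are $O(n)$. The middle term is $m_c\log(n^2/m_c)+O(n)$, which equals $m_c\log n+O(n)$.

(b) Colour the blocks with $O(1)$ colours so that blocks within distance two in the quotient have different colours. Direct each bundle from its lower colour to its higher colour. Group the bundles by their two colours and their type, and permute the heads within each group.

Every block keeps its multiset of types and still has at most one bundle to each colour. Hence every choice of permutations gives a valid cut, and different choices give different cuts. By (2), there are at least $n^{m_p}2^{-O(n)}$ of these cuts. A pairwise model gives them equal probabilities, which proves the lower bound.

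For the upper bound, send the multisets of types in $O(n)$ bits and use the uniform distribution on the cuts consistent with them. Each such cut is specified by one pointer per bundle and $O(n)$ further bits. ∎

### A.2 Why bridges? Proof of Theorem 1

Let $G^{(L)}$ be the spanning subgraph of $G$ formed by the edges on cycles of length at most $L$. Under $\mu$, let $\beta_L$ be the density of edges outside $G^{(L)}$. Let $\gamma_L$ be the expected reciprocal size of the root's component in $G^{(L)}$. By dominated convergence, $\beta_L\to\beta$ and $\gamma_L\to\gamma$.

Along any sequence converging to $\mu$, the number of edges outside $G^{(L)}$ is $(\beta_L+o(1))n$. The number of components of $G^{(L)}$ is $(\gamma_L+o(1))n$, since it is the sum over vertices of the reciprocal component size, which is uniformly approximated by functions of balls.

**Lemma 3 (rewiring).** *Fix $r\ge1$ and $\delta>0$, and let $L=2r+1$. Suppose that $G$ has $n$ vertices, with $n$ large, that $f$ edges lie outside $G^{(L)}$, and that $G^{(L)}$ has $z$ components. Then there are at least $n^{f-z-\delta n}2^{-O(n)}$ non-isomorphic graphs on the same vertices, each having the same $r$-balls as $G$, up to isomorphism, at all but $O(1)$ vertices.*

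*Proof.* **Construction.** Colour the vertices with $O(1)$ colours so that vertices within distance two have different colours. Direct each edge $uv$ outside $G^{(L)}$ from its lower colour to its higher colour. Its *class* records the two colours, the edge attribute, and the isomorphism types of the $r$-balls of $u$ and $v$ in $G-uv$. There are at most $J=O(1)$ classes.

Let $F$ be the union of the classes with at least $\delta n/J$ edges, so that $|F|\ge f-\delta n$. Put $H=G-F$. Split each edge of $F$ into two half-edges. Within each class, match tails to heads uniformly at random, and call the result $G'$. Every vertex still has at most one neighbour of each colour, so $G'$ is simple and different matchings give different graphs. By (2), there are at least $n^{|F|}2^{-O(n)}$ outcomes.

**Short cycles.** Call a cycle of $G'$ *bad* if it has length at most $L$ and uses $j\ge1$ of the matched edges. It is specified by $j$ paths of length less than $L$ in $H$, with a half-edge at each end of each path. There are $O(n^j)$ choices, and the required $j$ pairs are matched with probability $O(n^{-j})$. The expected number of bad cycles is thus $O(1)$. By Markov's inequality, at least half the outcomes have $O(1)$ bad cycles. Keep only these.

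**Balls.** For a given matching and a half-edge $\eta$ at a vertex $v$, define the *unfolding* $U_j(\eta)$ recursively. Start with the $j$-ball of $v$ in $H$. At each half-edge $\eta'\ne\eta$ whose vertex has distance $i<j$ from $v$ in this ball, attach by an edge a fresh copy of $U_{j-i-1}(\eta'')$, where $\eta''$ is the partner of $\eta'$. Define $U_j(v)$ in the same way, with no half-edge excluded.

The cycle space of an $r$-ball is generated by the fundamental cycles of a breadth-first tree, and these have length at most $L$. So if an $r$-ball contains no bad cycle, all its matched edges are bridges of the ball, and the ball is isomorphic to the unfolding.

The original matching has no bad cycles. Therefore, in $G$, the class of an edge determines the unfoldings of its two half-edges to every depth $j\le r$.

We claim that $U_j(\eta)$ is the same in $G$ and $G'$ for $j\le r$. Both are built from the same ball of $H$ with the same half-edges. By induction on $j$, the unfolding attached to $\eta'$ in $G'$ equals the unfolding in $G$ of its new partner. This equals the unfolding in $G$ of its old partner, because both partners are heads, or both are tails, of the same class. The claim follows, and the same argument applies to $U_r(v)$. Hence the $r$-balls of $G$ and $G'$ agree, except at the $O(1)$ vertices within distance $r$ of a bad cycle.

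**Isomorphism classes.** Every outcome contains $G^{(L)}$ as a spanning subgraph. There are at most $n^z\Delta^n$ embeddings of $G^{(L)}$ into a given $n$-vertex graph $Y$: choose the image of one vertex per component and then follow a spanning forest. Each outcome isomorphic to $Y$ is the pullback of $Y$ under such an embedding. Dividing the number of outcomes by $n^z\Delta^n$ proves the lemma. ∎

*Proof of Theorem 1a.* Fix $L$ and $\varepsilon>0$. Since $G^{(L)}$ contains no bridge of $G$, the law of the root's component in $G^{(L)}$ is hyperfinite. By Schramm's theorem, there is $k$ such that near $\mu$ we can break $G^{(L)}$ into components of at most $k$ vertices by deleting at most $\varepsilon n$ edges. These components form a $k$-partition of $G$ with
$$m_c\le(\beta_L+2\varepsilon)n,\qquad b\ge(\gamma_L-\varepsilon)n.$$
Apply Lemma 1 with $a\ge2/\varepsilon$. The new partition has bounded blocks and $m_c\le(\beta_L-\gamma_L+4\varepsilon)n$. Letting $\varepsilon\to0$ and $L\to\infty$ gives $\rho_{\rm edge}\le\beta-\gamma$ for every source with limit $\mu$.

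Now fix a sequence of graphs converging to $\mu$. For each $r$, apply Lemma 3 with $\delta=1/r$ to a member of the sequence of size $n_r$, and let $p_{n_r}$ be uniform on the resulting graphs. If $n_r$ grows quickly enough, then $p$ has limit $\mu$ and
$$h(p)\ge\lim_r\big(\beta_{2r+1}-\gamma_{2r+1}-1/r\big)=\beta-\gamma.$$
Since $h\le\rho_{\rm edge}\le\beta-\gamma$, equality holds throughout. ∎

*Proof of Theorem 1b.* We claim that there are $L$ and $c_0>0$ such that, for every $k$, every $k$-partition of a graph near $\mu$ cuts more than $c_0n$ edges of $G^{(L)}$.

Suppose not. Then for any $L$ and $c_0$ there are $k$ and a sequence converging to $\mu$ whose members have $k$-partitions cutting at most $c_0n$ edges of $G^{(L)}$. Mark those edges and take a subsequential limit. This gives a jointly unimodular set $S$ of density at most $c_0$ such that the components of $G^{(L)}-S$ have at most $k$ vertices. Add to $S$ the edges outside $G^{(L)}$ that are not bridges. They have density $\beta_L-\beta$. As $c_0+\beta_L-\beta$ can be made arbitrarily small, $\mu$ is hyperfinite between bridges, a contradiction.

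Take links to be single edges. Each cut edge of $G^{(L)}$ has an $L$-detour, obtained by projecting the rest of its cycle to the quotient. Applying Lemma 2 to an optimal $k$-partition, we describe every graph near $\mu$ in at most
$$\Big(\min m_c-\frac{c_0n}{3L}\Big)\log n+O(n)\quad\text{bits}.$$
Take expectations, then let $n\to\infty$ and $k\to\infty$. The theorem follows with $c=c_0/(3L)$. ∎

### A.3 The importance of ends: proof of Theorem 2

Write $\rho=\rho_{\rm pair}>0$ and $M=\lceil2\Delta/\rho\rceil$. Call a vertex $u$ *$j$-robust* if the following holds for every edge $uv$ and every set $F\ni uv$ of at most $M$ edges:

> if the components of $u$ and $v$ in $G-F$ both have at least $j$ vertices, then $G-F$ contains a path of length at most $j$ from $u$ to $v$.

This property depends only on the $j$-ball of $u$, and it implies $(j+1)$-robustness.

**Every vertex of a one-ended graph is $j$-robust for some $j$.** Otherwise, choose a violating pair $(v_j,F_j)$ for each $j$. Pass to a subsequence along which $v_j=v$ is constant and $F_j$ converges pointwise to a set $F$ of at most $M$ edges. On any fixed ball, $F_j$ eventually agrees with $F$. Hence the components of $u$ and $v$ in $G-F$ are infinite. The graph is one-ended, so they coincide. A path from $u$ to $v$ in $G-F$ avoids $F_j$ and has length at most $j$ for large $j$, a contradiction.

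We can therefore fix $j$, independently of the block size, such that graphs near $\mu$ have at most $\rho n/(4\Delta)$ vertices that are not $j$-robust.

**Most bundles have detours.** Take a $k$-partition of such a graph with the least number $N$ of bundles. Apply Lemma 1 with $a=j$, obtaining $N'\le N$ bundles. At most $\Delta n/(2M)\le\rho n/4$ of them have more than $M$ edges. At most $\rho n/4$ of them touch a vertex that is not $j$-robust.

Let $F$ be any other bundle, and let $uv\in F$. The blocks of $u$ and $v$ are connected, have at least $j$ vertices each, and contain no edge of $F$. Robustness gives a path of length at most $j$ from $u$ to $v$ that avoids $F$. Its projection is a $j$-detour.

**The saving.** By Lemma 2, the graph has a description whose coefficient of $\log n$ is at most
$$N'-\frac{N'-\rho n/2}{3j}\ \le\ \Big(1-\frac1{3j}\Big)N+\frac{\rho n}{6j}.$$
Take expectations, then let $n\to\infty$ and $k\to\infty$. We obtain $h\le\big(1-\frac1{6j}\big)\rho<\rho$. ∎

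### A.4 Edges that carry no information: proof of Theorem 3

For a given block size $k$, call a vertex *regular* if its $(2k+4)$-ball agrees, with labels, with the ball in the relevant Cayley graph. In expectation, only $o(n)$ vertices are irregular. Call a block regular if all its vertices are. All the $o(n)$ terms below are bounded by a constant times the number of irregular vertices.

*Proof of Theorem 3a.* The edges labelled $s$ or $t$ form graphs converging to $\mathbb Z^2$, which is hyperfinite. Given $\varepsilon>0$, Schramm's theorem provides, near $X$, a $k$-partition that cuts at most $\varepsilon n$ of these edges. Call a vertex *exceptional* if it is irregular or is an endpoint of a cut edge labelled $s$ or $t$.

We claim that every bundle touches an exceptional vertex. Suppose that the bundle between $B$ and $B'$ does not. It then contains an edge labelled $x_i$ or $y_i$. Consider the first case, with $u\in B$ and $ux_i\in B'$. Neither endpoint is exceptional, so $us\in B$ and $(us)x_i=(ux_i)s\in B'$. This is another edge of the same bundle. Repeating the argument puts the $k+1$ distinct vertices $u,us,\dots,us^k$ in $B$, which is impossible. The second case is the same with $t$ in place of $s$.

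Thus $m_p\le2\Delta\varepsilon n+o(n)$. Since $\varepsilon$ is arbitrary, $h=\rho_{\rm pair}=0$.

Killing $s$ and $t$ maps $\Gamma$ onto the free group on the $x_i$ and $y_i$, so the edges with these labels form a forest in $X$. There are $2\ell n-o(n)$ such edges in the finite graph, and a regular block $B$ contains fewer than $|B|$ of them. Hence every $k$-partition has $m_c\ge(2\ell-1)n-o(n)$. ∎

For Theorem 3b we need some of the geometry of $\Gamma$.

**The tree of planes.** Call the left cosets of $\langle s,t\rangle\cong\mathbb Z^2$ *planes*, those of $\langle s\rangle$ *rows*, and those of $\langle t\rangle$ *columns*. Write $\pi(g)$ for the plane containing $g$. Define a graph $T$ whose vertices are the planes, with the following directed edges for each $i$:

- for each row $g\langle s\rangle$, an edge labelled $x_i$ from $\pi(g)$ to $\pi(gx_i)$;
- for each column $g\langle t\rangle$, an edge labelled $y_i$ from $\pi(g)$ to $\pi(gy_i)$.

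The group $\Gamma$ is a multiple HNN extension of $\mathbb Z^2$ with stable letters $x_i,y_i$, and $T$ is its Bass–Serre tree [16, Chapter I, §5]. In particular, $T$ is a tree, and left multiplication acts on it preserving labels and directions.

An $x_i$-edge determines a row in each of its two planes, namely $g\langle s\rangle$ and $gx_i\langle s\rangle$. Likewise, a $y_i$-edge determines a column in each of its planes. A row and a column of one plane meet in exactly one element. So a two-edge path with one $x$-label and one $y$-label determines an element of its middle plane, which we call its *corner*.

Let $W=\{w_i^{\pm1}\}$. For $g\in\Gamma$ and $w\in W$, reading $w$ from $g$ traces a four-edge path $\sigma(g,w)$ in $T$ from $\pi(g)$ to $\pi(gw)$. Its labels alternate, so it is a geodesic. Its three corners are $g$ multiplied by the prefixes of $w$ of lengths one, two and three. These paths have three properties.

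**(T1)** For fixed $g$, the paths $\sigma(g,w)$ with $w\in W$ begin with distinct edges. Indeed, their first labels are distinct.

**(T2)** The first two edges of $\sigma(g,w)$, as a directed path, determine $(g,w)$. The first label determines $w$, and the corner then determines $g$.

**(T3)** If $\sigma(g',w')$ traverses the middle two edges of $\sigma(g,w)$ in the same direction, then $(g',w')=(g,w)$. Indeed, these edges read $y_ix_i$ or $x_i^{-1}y_i^{-1}$. Among the words of $W$, the first pattern occurs only in the middle of $w_i$, and the second only in the middle of $w_i^{-1}$. So $w'=w$, and the corner gives $g'=g$.

Let $A\subset\Gamma$ be finite, $g\in A$ and $w\in W$. We call $(g,w)$ *occupied in $A$* if there is a *witness* $g'\in A$ such that the geodesic from $\pi(g)$ to $\pi(g')$ begins with the first two edges of $\sigma(g,w)$.

**Lemma 4.** *At most $3|A|$ pairs are occupied in $A$.*

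*Proof.* Root $T$ anywhere. By (T1), for each $g$ at most one path $\sigma(g,w)$ starts towards the root. This accounts for at most $|A|$ pairs.

For any other occupied pair, the first two edges lead away from the root. Its witnesses are exactly the elements of $A$ whose planes lie at or below the end of the second edge. Charge the pair to a witness of least depth.

Consider two pairs $(g_1,w)$ and $(g_2,w')$ charged to the same element $g'$. The first two edges of each lie on the path from the root to $\pi(g')$. By (T2), they start at different depths; say that $\pi(g_2)$ is deeper. If the depths differed by at least two, then $g_2$ would be a witness for $(g_1,w)$ of smaller depth than $g'$. So they differ by exactly one, and $g'$ is charged at most twice. This accounts for at most $2|A|$ further pairs. ∎

**Lemma 5.** *Let $g\in A$ and $gw\in A'$. Suppose that $(g,w)$ is not occupied in $A$ and $(gw,w^{-1})$ is not occupied in $A'$. Then $A\ne A'$, and $(g,w)$ is the only pair $(g',w')\in A\times W$ with $g'w'\in A'$.*

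*Proof.* If $A=A'$, then $gw$ is a witness for $(g,w)$. So $A\ne A'$.

Write $\sigma(g,w)=v_0v_1v_2v_3v_4$, and let $(g',w')$ be a pair as in the statement. Since $g'$ is not a witness for $(g,w)$, the plane $\pi(g')$ lies on the $v_1$ side of the edge $v_1v_2$. Since $g'w'$ is not a witness for $(gw,w^{-1})$, the plane $\pi(g'w')$ lies on the $v_3$ side of the edge $v_2v_3$. The geodesic $\sigma(g',w')$ therefore traverses $v_1v_2v_3$ in this order. Now apply (T3). ∎

*Proof of Theorem 3b.* **Entropy.** Deleting the long edges gives a source with limit $X$. By Theorem 3a, it has entropy rate zero. The long edges at a regular vertex are recovered by following the words $w_i^{\pm1}$ along the other edges. Listing the irregular vertices and their long edges costs $o(n\log n)$ bits in expectation. Hence $h=0$.

**Partitions.** Fix any $k$-partition. The ball isomorphism at a vertex of a regular block $B$ identifies $B$ with a set $A\subset\Gamma$. Since $B$ is connected, the labels along its paths determine this identification up to left translation. Occupancy is invariant under left translation, so it is well defined for each end of a long edge lying in $B$. By Lemma 4, at most $3|B|$ of these ends are occupied.

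There are $\ell n-o(n)$ long edges with both endpoints in regular blocks. At most $3n$ of them have an occupied end. Take any of the others, with endpoints in blocks $B$ and $B'$. The set $B\cup B'$ is connected and has at most $2k$ vertices, so a single ball isomorphism carries both blocks, and all edges between them, into $X^+$. By Lemma 5, $B\ne B'$ and the chosen edge is the only long edge between these blocks.

These edges therefore lie in distinct bundles, and every $k$-partition satisfies
$$m_p\ge(\ell-3)n-o(n).$$
This holds for every $k$, so $\rho_{\rm pair}\ge\ell-3$. ∎
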